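# Individually Fair Facility Location with Capacities: The Cost of Radius Exactly Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In individually fair facility location, every client must be served within its own radius. Dabas, Khuller, and Maiti proved that a constant cost factor becomes possible exactly when the radii may be tripled, unless P = NP. They asked whether their guarantee extends to capacities.

We determine the cost of this extension when a facility of hard capacity $u_i$ may serve $\lceil(1+\varepsilon)u_i\rceil$ clients. For fixed $\varepsilon<1/2$ and radius factor three, it is NP-hard to achieve any constant cost factor below $\lceil1/\varepsilon\rceil-1$. We give a deterministic algorithm with cost factor $1/\varepsilon+O(\varepsilon^{-3/4})$, so the leading term is exact.

The cost factor drops to $O(\log(1/\varepsilon))$ in two cases: when all capacities are equal, and when the radius factor is a constant above three and the ratio between radii is bounded. No constant radius factor permits $o(\log(1/\varepsilon))$ unless P = NP, even with equal capacities and two distinct radii.

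## 1 Introduction

Facility location asks for a set of facilities that minimizes opening cost plus the total distance travelled by the clients. Its individually fair version, motivated by Jung, Kannan, and Lutz [12], also gives each client a radius within which it must be served. Dabas, Khuller, and Maiti [7] obtain cost factor $1.725$ while stretching the radii by three. They show that every smaller stretch leaves the problem as hard as Set Cover, and they list capacity constraints as an open direction.

There are reasons to expect an extension. Without radii, hard-capacitated facility location has a constant-factor approximation that respects every capacity [3]. With one common radius and a bound on the number of facilities, a constant stretch suffices [1].

We show that the guarantee of [7] does not extend with any absolute constant, even if facilities may be slightly overloaded. At stretch three, the best cost factor is asymptotically the reciprocal of the permitted overload. When the ratio between radii is bounded, an arbitrarily small constant increase in stretch improves this factor exponentially.

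### 1.1 Problem definition and our results

We are given $m$ facilities $F$ and $n$ clients $C$, placed at possibly coinciding points of a metric $d$. Facility $i$ has opening cost $f_i\ge0$ and integer capacity $u_i\ge1$, and it can be opened only once. Client $j$ has radius $R_j\ge0$. The pair $(i,j)$ is *admissible* if $d(i,j)\le R_j$.

A solution consists of a set $S\subseteq F$ and an assignment $\sigma:C\to S$. Writing $f(S)=\sum_{i\in S}f_i$, its cost is
$$f(S)+\sum_{j\in C}d(j,\sigma(j)).$$
Let $\mathrm{OPT}$ be the least cost of a solution that uses only admissible pairs and respects all capacities. We assume that such a solution exists.

**Definition (Approximation with overload).** A $(\rho,\beta,\varepsilon)$-approximation is a deterministic polynomial-time algorithm whose solution costs at most $\rho\,\mathrm{OPT}$ and satisfies
$$d(j,\sigma(j))\le\beta R_j\quad(j\in C),\qquad |\sigma^{-1}(i)|\le\lceil(1+\varepsilon)u_i\rceil\quad(i\in S).$$

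For $\beta<3$, no constant $\rho$ is possible unless P = NP, by [7] with all capacities equal to $n$. Our main lower bound concerns $\beta=3$.

**Theorem 1.** *Fix $0<\varepsilon<1/2$ and $\rho<\lceil1/\varepsilon\rceil-1$. Unless P = NP, there is no $(\rho,3,\varepsilon)$-approximation. For any fixed $\delta>0$, this holds even when all radii lie in $[1,1+\delta]$.*

The proof uses an asymmetry at stretch three. Suppose two clients share an admissible facility. The one with the larger radius can reach every admissible facility of the other. The converse can fail, however close the radii are. We place the larger amounts of spare capacity in the unreachable direction.

The bound is tight, including its leading constant.

**Theorem 2.** *For $0<\varepsilon\le1$, there is a $(1/\varepsilon+O(\varepsilon^{-3/4}),\,3,\,\varepsilon)$-approximation for arbitrary radii, capacities, and opening costs.*

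The instances of Theorem 1 have unequal capacities and many distinct radii. Both features are needed.

**Theorem 3.** *Let $0<\varepsilon\le1/2$, let $L$ be the number of distinct radii, and put $K=\min\{L,\,1+\ln(mn)\}$. There is an $(O(\log(K/\varepsilon)),3,\varepsilon)$-approximation. If all capacities are equal, there is an $(O(\log(1/\varepsilon)),3,\varepsilon)$-approximation for arbitrary radii.*

**Theorem 4.** *Fix $\beta\ge3$. Unless P = NP, for every sufficiently small fixed $\varepsilon>0$ there is no $(\frac14\ln(1/\varepsilon),\beta,\varepsilon)$-approximation. This holds with equal capacities and radii in $\{1,\lfloor\beta\rfloor+1\}$.*

The *spread* $\Delta$ is the ratio of the largest radius to the smallest positive radius. Given $\beta>3$, choose a rational $\lambda\in(1,\beta/3]$ and round each positive radius up to a power of $\lambda$. This does not increase $\mathrm{OPT}$ and leaves at most $3+\log_\lambda\Delta$ distinct radii. For fixed $\beta$ and $\Delta$, Theorem 3 then gives an $(O(\log(1/\varepsilon)),\beta,\varepsilon)$-approximation.

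The table gives the best cost factor that is independent of the instance size, as $\varepsilon\to0$ and assuming P ≠ NP.

| Capacities | Fixed $\beta<3$ | $\beta=3$ | Fixed $\beta>3$ |
|---|---|---|---|
| Arbitrary | none [7] | $(1\pm o(1))/\varepsilon$ | $\Theta(\log(1/\varepsilon))$ for any fixed spread bound $\Delta\ge\beta+1$ |
| Equal | none [7] | $\Theta(\log(1/\varepsilon))$ | $\Theta(\log(1/\varepsilon))$ |

### 1.2 Related work and comparison

For stretch at least three with overload allowed, the only earlier lower bound we know is the factor $1.463$ inherited from uncapacitated facility location [9]. We know of no earlier constant-factor algorithm that combines arbitrary client radii, opening costs, and hard capacities.

Chuzhoy and Naor [6] proved that weighted vertex cover with hard capacities is as hard as Set Cover. They represent an element by a free vertex whose capacity is one less than its degree. Theorem 1 starts from this gadget. Our addition is the joint grading of demands and radii, which lets it survive both overload and stretch three.

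Bandyapadhyay, Bhowmick, Inamdar, and Varadarajan [2] study capacitated covering in which the radii belong to the facilities. With exact capacities, they obtain a constant factor at constant stretch for equal costs and monotone capacities. For the weighted problem, they prove logarithmic hardness at every constant stretch. Theorem 4 is in the same spirit, for client radii and with overload.

Our algorithms use several standard tools:

- filtering, due to Lin and Vitter [14];
- the conflict pruning of Jain and Vazirani [11], applied in a prescribed facility order as by Shmoys, Swamy, and Levi [15];
- greedy augmentation, as in Wolsey [16] and Charikar and Guha [4], analyzed through a flow decomposition as in Korupolu, Plaxton, and Rajaraman [13].

### 1.3 Organization

Section 2 contains both lower bounds. Section 3 develops a rounding lemma and proves Theorem 2. Section 4 combines that lemma with a greedy algorithm to prove Theorem 3.

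## 2 Hardness with capacities

### 2.1 Radius factor three

We use the following theorem of Dinur, Guruswami, Khot, and Regev [8]. The bounded-degree form is stated in [10, Theorem 5 and the remark following it].

> For every $r\ge3$ and $\rho'<r-1$, there is a constant $D$ such that minimum vertex cover in $r$-uniform hypergraphs of maximum degree $D$ is NP-hard to approximate within $\rho'$.

Put $r=\lceil1/\varepsilon\rceil\ge3$ and $\mu=1-\varepsilon(r-1)>0$. Choose $\gamma>0$ with $\rho'=(1+\gamma)\rho<r-1$, and take the corresponding $D$. We may assume that $\delta\le1/2$ is rational. Fix an integer
$$W>(1+2r^2D)/\mu .$$

Let $(V,E)$ be an $r$-uniform hypergraph of maximum degree $D$, with minimum cover size $k^*\ge1$. Greedily assign colors $c(e)\in\{1,\dots,rD\}$ so that intersecting hyperedges receive different colors. Define
$$w_e=W^{c(e)},\qquad R_e=1+\frac{\delta\,c(e)}{rD}.$$
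The instance has three kinds of nodes.

1. Each $e\in E$ is a facility of cost zero and capacity $(r-1)w_e$.
2. Each $v\in V$ is a facility of cost $M=\lceil2n/\gamma\rceil$ and capacity $n$.
3. For each $e\in E$ and $v\in e$, there is a group of $w_e$ clients of radius $R_e$. Each of these clients is joined to $e$ and to $v$ by links of length $R_e$.

Distances are shortest-path lengths, truncated at $5$. Since $r$, $D$, and $W$ are constants, $n=r\sum_ew_e=O(|E|)$.

**Lemma 5.** *The instance is feasible, and $\mathrm{OPT}\le(1+\gamma)Mk^*$. In any solution with stretch at most three and loads at most $\lceil(1+\varepsilon)u_i\rceil$, the open vertex facilities form a vertex cover.*

*Proof.* Open a minimum vertex cover and all hyperedge facilities. For each $e$, send one group to a vertex of the cover and the other $r-1$ groups to $e$. This respects all radii and capacities, and it costs at most $Mk^*+2n\le(1+\gamma)Mk^*$.

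For the second claim, consider a client in the group of $(e,v)$. Every path from a client to a facility has an odd number of links. Five links have length at least $5>3R_e$. The facilities within three links are $e$, the vertices of $e$, and the other hyperedges $e'$ containing $v$. Every three-link path to such an $e'$ has length $R_e+2R_{e'}$. This is at most $3R_e$ only if $c(e')<c(e)$, in which case $w_{e'}\le w_e/W$.

Suppose that no vertex of $e$ is open. All $rw_e$ clients of $e$ must then use $e$ or an intersecting hyperedge of smaller color. There are at most $rD$ such hyperedges, and each accepts at most $2rw_e/W$ clients. Hence
$$rw_e\le(1+\varepsilon)(r-1)w_e+1+\frac{2r^2D\,w_e}{W}.$$
Since $w_e\ge W$, this gives $\mu\le(1+2r^2D)/W$, contrary to the choice of $W$. ∎

*Proof of Theorem 1.* By Lemma 5, a $(\rho,3,\varepsilon)$-approximation yields a vertex cover of size at most $\rho\,\mathrm{OPT}/M\le\rho'k^*$. This implies P = NP. ∎

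### 2.2 Every constant radius factor

Chlebík and Chlebíková [5] prove the following for an absolute constant $c_0$ and every sufficiently large $B$: minimum dominating set in graphs of maximum degree $B$ is NP-hard to approximate within $\ln B-c_0\ln\ln B$. We view such an instance as Set Cover with $D=B+1$. Every set has at most $D$ elements, and every element lies in at most $D$ sets.

*Proof of Theorem 4.* Put
$$\lambda=\lfloor\beta\rfloor+1,\quad \ell=\lambda^2,\quad D=\lfloor(8\ell\varepsilon)^{-1/3}\rfloor,\quad N=4\ell D^2,\quad w=2N+1,\quad U=Dw.$$
Create a node for every element and every set. Whenever $e\in A$, join $e$ to $A$ by a new path. The path consists of $\ell$ unit links, a *bridge* of length $\lambda$, and $\ell$ further unit links. Distances are shortest-path lengths, truncated at $2\ell$.

Every node holds a facility of capacity $U$. Facilities at set nodes cost $M=10\lambda n$, and all others are free. Set nodes have no clients, element nodes have $U+w$ clients, and every other node has $U$ clients. Clients at the element-side endpoint of a bridge have radius $\lambda$. All other clients have radius $1$.

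Given a minimum cover, of size $k^*$, open its set facilities and all free facilities. For each element, choose a path to a covering set and move $w$ clients forward across each link. All other clients stay at their own nodes. A set receives at most $Dw=U$ clients, so the solution is feasible. Thus $\mathrm{OPT}\le Mk^*+\lambda n\le1.1Mk^*$.

Now take a solution with stretch at most $\beta$ and loads at most $\lceil(1+\varepsilon)U\rceil$. Suppose that it opens no set containing some element $e$. Delete the bridges, and let $X$ be the union of the components of $e$ and of the sets containing $e$. Then $|X|\le(D+1)(1+D\ell)\le N$.

No client in $X$ can be served outside $X$. A client of radius $1$ cannot cross a bridge, because $\lambda>\beta$. A client of radius $\lambda$ lies in the component of $e$. To leave $X$ it must pass through a set node, which is at distance at least $\lambda+\ell>\beta\lambda$.

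Every open facility in $X$ has at least $U$ clients at its own node, and $e$ has $w$ more. The permitted overloads must absorb this excess, so
$$w\le N(\varepsilon U+1)=\varepsilon NDw+N\le w/2+N.$$
This contradicts $w=2N+1$. The open sets therefore form a cover.

Cost factor $\frac14\ln(1/\varepsilon)$ would now approximate the cover within $0.275\ln(1/\varepsilon)$. For small $\varepsilon$, this is below the hardness threshold $\ln(D-1)-c_0\ln\ln(D-1)=(\frac13-o(1))\ln(1/\varepsilon)$. ∎

## 3 A matching algorithm at radius factor three

### 3.1 A restricted LP

We use the following relaxation, with $x_{ij}=0$ for inadmissible pairs:
$$
\begin{aligned}
\mathrm{LP}=\min\ &\sum_if_iy_i+\sum_{i,j}d(i,j)x_{ij}\\
\text{subject to }&\sum_ix_{ij}=1\quad(j\in C),\qquad \sum_jx_{ij}\le u_iy_i\quad(i\in F),\\
&0\le x_{ij}\le y_i\le1 .
\end{aligned}
$$
Fix an optimal solution $(x,y)$ for the rest of the paper. Its opening cost $F^*$ and connection cost $C^*$ satisfy $F^*+C^*=\mathrm{LP}\le\mathrm{OPT}$. For $G\subseteq F$, write
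$$x_j(G)=\sum_{i\in G}x_{ij},\qquad F^*(G)=\sum_{i\in G}f_iy_i.$$
Let $H=\{i:y_i>1/2\}$. Opening $H$ costs at most $2F^*$. Every facility outside $H$ has LP load at most $u_i/2$, so half of its capacity is available for rerouting.

It suffices to serve most of each client fractionally.

**Lemma 6.** *Suppose a fractional assignment to $S$ has stretch at most three, gives every client mass at least $p\ge1/2$, and puts load at most $p(1+\varepsilon)u_i$ on each $i\in S$. In polynomial time we can find an integral assignment with stretch at most three, loads at most $\lceil(1+\varepsilon)u_i\rceil$, and at most twice the connection cost.*

*Proof.* Scale the mass of each client to exactly one. Each scaling factor is at most $1/p$. Now apply integrality of minimum-cost flow, with capacities $\lceil(1+\varepsilon)u_i\rceil$. ∎

### 3.2 The rounding lemma

**Lemma 7.** *Let $G\subseteq F\setminus H$, $a>0$, and $0<2\gamma<b$. In polynomial time we can find $T\subseteq G$ and a fractional assignment $z$ to $T$ with these properties:*

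1. *The stretch of $z$ is at most three, and its load on each $i\in T$ is at most $u_i/2$.*
2. *Each client $j$ receives mass $a$ from $z$ or satisfies $x_j(G\setminus T)\le b$.*
3. *The connection cost of $z$ is at most $(3a/\gamma)C^*$, and*
$$f(T)\le\Big(\frac{2a}{\gamma}+\frac1{b-2\gamma}\Big)F^*(G).$$

*Proof.* Give each client a price and a filtered radius:
$$p_j=\frac1\gamma\sum_{i\in G}x_{ij}\frac{f_i}{u_i},\qquad \hat R_j=\min\Big\{R_j,\ \frac1\gamma\sum_{i\in G}x_{ij}d(i,j)\Big\}.$$
The capacity constraints give $\sum_jp_j\le F^*(G)/\gamma$. Also, $\sum_j\hat R_j\le C^*/\gamma$. Define
$$N_j=\{i\in G: f_i/u_i\le p_j,\ d(i,j)\le\hat R_j\}.$$
Two applications of Markov's inequality give $x_j(G\setminus N_j)\le2\gamma$.

Say that $i$ *suits* $j$ if $f_i/u_i\le p_j$ and $d(i,j)\le3\hat R_j$. Every client starts with demand $a$, and we assign demand only to facilities that suit it. This gives the stretch and connection-cost bounds.

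*Phase 1.* While some unopened $i\in G$ suits clients with total remaining demand at least $u_i/2$, open it and assign exactly $u_i/2$ of that demand to it. Then $f_i\le2\sum_jz_{ij}p_j$. This phase therefore costs at most $2a\sum_jp_j\le(2a/\gamma)F^*(G)$.

*Phase 2.* Let $G'$ be the unopened part of $G$, let $J=\{j:x_j(G')>b\}$, and put $N'_j=N_j\cap G'$. For $j\in J$,
$$\sum_{i\in N'_j}y_i\ge x_j(N'_j)>b-2\gamma.\tag{1}$$
Process $J$ in nondecreasing order of $\hat R_j$, and set
$$\alpha_j=\min_{i\in N'_j}\Big(f_i-\sum_{k\text{ before }j:\ i\in N'_k}\alpha_k\Big).$$
Choose a minimizer as the *witness* of $j$. Say that $k$ *pays for* $i$ if $\alpha_k>0$ and $i\in N'_k$. The payments for any facility $i$ total at most $f_i$. The witness of $j$ is fully paid as soon as $j$ is processed, so every client $k$ that pays for it has $\hat R_k\le\hat R_j$.

Scan the distinct witnesses in nondecreasing order of $f_i/u_i$. Open each one unless it shares a paying client with a witness already opened. The opened witnesses are fully paid by disjoint sets of clients. By (1), they cost at most
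$$\sum_{j\in J}\alpha_j\le\frac1{b-2\gamma}\sum_{i\in G'}y_i\sum_{j\in J:\ i\in N'_j}\alpha_j\le\frac{F^*(G)}{b-2\gamma}.$$

Every $j\in J$ is suited by an opened witness. This is immediate if its own witness $i'$ is open. Otherwise, $i'$ shares a paying client $k$ with a witness $i$ opened earlier. Then
$$f_i/u_i\le f_{i'}/u_{i'}\le p_j,\qquad d(i,j)\le\hat R_j+2\hat R_k\le3\hat R_j.$$
Assign the remaining demand of $j$ to an opened witness that suits it. Because Phase 1 has ended, each such facility $i$ receives less than $u_i/2$.

Let $T$ contain the facilities opened in the two phases. Clients in $J$ receive mass $a$, and all others satisfy $x_j(G\setminus T)\le x_j(G')\le b$. ∎

### 3.3 Proof of Theorem 2

We apply Lemma 7 twice. The first application reduces the mass that the second must move, which is what gives leading constant one.

Choose a rational $s\le1$ with $\varepsilon^{1/4}\le s\le2\varepsilon^{1/4}$, and put $b_0=\varepsilon/(1+\varepsilon)$.

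1. Apply Lemma 7 to $F\setminus H$ with $(a,b,\gamma)=(1,s^2,s^2/4)$, obtaining $T_1$.
2. Apply it to $F\setminus(H\cup T_1)$ with $(a,b,\gamma)=(s^2,b_0,sb_0/3)$, obtaining $T_2$.
3. Open $S=H\cup T_1\cup T_2$. Use the LP assignment on $S$ together with both assignments from the lemma.

Since $T_1$ and $T_2$ are disjoint and lie outside $H$, every load is at most $u_i$.

A client that does not receive mass one in the first application has $x_j(F\setminus S)\le s^2$. In the second application, it either receives mass $s^2$ or ends with $x_j(F\setminus S)\le b_0$. Thus every client has mass at least $1-b_0=1/(1+\varepsilon)$, and Lemma 6 applies.

Opening $H$, using the LP assignment, and the first application together cost $O(s^{-2})\mathrm{LP}$. The second application has connection cost at most $(9s/b_0)C^*$ and opening cost at most
$$\Big(\frac{6s}{b_0}+\frac1{b_0(1-2s/3)}\Big)F^*\le\frac{1+8s}{b_0}F^*.$$
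Now $1/b_0=1+1/\varepsilon$, while $s/b_0=O(\varepsilon^{-3/4})$ and $s^{-2}\le\varepsilon^{-1/2}$. Lemma 6 increases only the connection cost. The total is therefore at most $(1/\varepsilon+O(\varepsilon^{-3/4}))\mathrm{LP}$. ∎

## 4 Logarithmic cost for few radii or equal capacities

Fix $\eta=\varepsilon/6$. We let clients temporarily rent space at closed facilities, open facilities greedily until the rent is small, and then remove the rentals.

### 4.1 Rentals and greedy augmentation

Apply Lemma 7 to $F\setminus H$ with $(a,b,\gamma)=(1,1/2,1/8)$, and open $S_0=H\cup T$. Both $f(S_0)$ and the connection cost of the resulting assignment $z$ are $O(\mathrm{LP})$. Let
$$I=\{j:x_j(S_0)\ge1/2\}.$$
Every client outside $I$ receives mass one from $z$.

For $i\notin S_0$ and $j\in I$, define the *rent*
$$\pi_{ij}=\frac{f_iy_i}{\eta^2P_{ij}},\qquad\text{where}\qquad P_{ij}=\frac1m+\sum_{k\in I:\ R_k\le R_j}x_{ik}.\tag{2}$$
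If all capacities equal $U$, use $\pi_{ij}=f_i/(\eta U)$ instead, and read $K$ as $1$ below.

For $S\supseteq S_0$, let $\Phi(S)$ be the minimum cost of fractionally assigning one unit of each client, using two options:

- Client $j$ may use any $i\in S$ within distance $3R_j$, at unit cost $d(i,j)$. The total load on $i$ is at most $u_i$.
- A client $j\in I$ may rent an amount $t_{ij}\le x_{ij}$ at $i\notin S$, at unit cost $d(i,j)+\pi_{ij}$.

This is a minimum-cost flow problem. The rentals at any facility $i$ total at most $u_i/2$, since $i\notin H$.

**Lemma 8.** $\Phi(S_0)=O(K/\eta^2)\,\mathrm{LP}$.

*Proof.* Let clients in $I$ follow $x$, and let the others follow $z$. This is feasible and has connection cost $O(\mathrm{LP})$. For equal capacities, the total rent is at most $F^*/\eta$.

For the rents in (2), it suffices to show that $\sum_{j\in I}x_{ij}/P_{ij}\le K$ for every $i$. Clients with a common radius contribute at most one, so the sum is at most $L$. Ordering the clients by radius also bounds it by
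$$\int_{1/m}^{1/m+n}\frac{dt}{t}=\ln(1+mn)\le1+\ln(mn).\qquad∎$$

**Lemma 9.** *The function $\Phi$ is nonincreasing. If $O$ is the open set of an optimal solution, then every $S\supseteq S_0$ satisfies*
$$\sum_{i\in O\setminus S}\big(\Phi(S)-\Phi(S\cup\{i\})\big)\ge\tfrac12\big(\Phi(S)-\mathrm{OPT}\big).$$

*Proof.* When $i$ is opened, its rentals can become ordinary assignments at no greater cost. This proves monotonicity.

Form a network with unit supply at each client and a node for each $i\in S\cup O$. Join client $j$ to these facilities within distance $3R_j$, and join facility $i$ to a sink with capacity $u_i$. Represent each rental option by a separate arc from the client directly to the sink. Let $g$ be a flow attaining $\Phi(S)$, and let $g^*$ be the flow of the optimal solution.

Decompose $g^*-g$ into flows on simple residual cycles, each agreeing in sign with $g^*-g$ on every arc. Any subcollection, scaled by a factor in $[0,1]$, can be added feasibly to $g$.

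A node $i\in O\setminus S$ carries no flow in $g$, so its only outgoing residual arc enters the sink. A simple cycle therefore contains at most one such node. Cycles containing none have nonnegative cost, by optimality of $g$. If $\kappa_i$ is the total cost of the cycle flows through $i$, then
$$\sum_{i\in O\setminus S}\kappa_i\le\mathrm{OPT}-\Phi(S).$$

Fix $i\in O\setminus S$ and add half of each cycle flow through $i$. This puts load at most $u_i/2$ on $i$. Converting the rentals at $i$ adds at most $u_i/2$ more. Hence $\Phi(S\cup\{i\})\le\Phi(S)+\kappa_i/2$. Summing proves the claim. ∎

**Lemma 10.** *In polynomial time we can list supersets of $S_0$, one of which satisfies $\Phi(S)\le2\,\mathrm{OPT}$ and $f(S)=O(\log(K/\eta))\,\mathrm{OPT}$.*

*Proof.* Try each possible value of the largest opening cost in $O$, and allow only additions of at most that cost. Start from $S_0$ and add all free facilities. Then repeatedly add an allowed facility maximizing $(\Phi(S)-\Phi(S\cup\{i\}))/f_i$, until none remains. List every set encountered.

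Consider the correct guess and the first set with $\Phi(S)\le2\,\mathrm{OPT}$. Such a set exists because $O$ is eventually included. If it precedes all paid additions, we are done. This covers $\mathrm{OPT}=0$, by Lemma 8.

Otherwise, Lemma 9 and $f(O)\le\mathrm{OPT}$ show that each paid addition $i$ up to this point multiplies $\Phi-\mathrm{OPT}$ by at most
$$1-\frac{f_i}{2\,\mathrm{OPT}}\le e^{-f_i/(2\,\mathrm{OPT})}.$$
Before the last addition, $\Phi-\mathrm{OPT}$ exceeds $\mathrm{OPT}$. The earlier additions therefore cost at most $2\,\mathrm{OPT}\ln(\Phi(S_0)/\mathrm{OPT})$. The last costs at most $\mathrm{OPT}$. Now apply Lemma 8. ∎

### 4.2 Proof of Theorem 3

We turn any $S\supseteq S_0$ into a solution with the required stretch and loads, at cost
$$f(S)+O(\Phi(S))+O(\log(1/\eta))\,C^*.\tag{3}$$
Doing this for every set listed by Lemma 10 and returning the cheapest result proves the theorem. Take an assignment attaining $\Phi(S)$, with rentals $t_{ij}$, and keep its ordinary assignments.

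**Arbitrary capacities.** For $i\notin S$, put $\theta_i=\sum_{j\in I}t_{ij}/P_{ij}$. The rent paid at $i$ is $f_iy_i\theta_i/\eta^2$. Hence the set $B=\{i\notin S:\theta_i>\eta\}$ satisfies
$$F^*(B)\le\eta\,\Phi(S).\tag{4}$$

First consider a rental $t_{ij}$ with $i\notin B$. Pass a fraction $x_{ik}/P_{ij}$ of it to each $k\in I$ with $R_k\le R_j$. Discard the remaining fraction $1/(mP_{ij})$. Client $j$ loses at most $\theta_i/m\le\eta/m$ at each such facility, and so at most $\eta$ in total.

Client $k$ receives at most $\theta_ix_{ik}\le\eta x_{ik}$ through $i$, and at most $\eta$ altogether. It forwards this mass to the facilities $o\in S_0$ in proportion to $x_{ok}$. Since $k\in I$, it sends at most $2\eta x_{ok}$ to $o$. The load of $o$ thus rises by at most $2\eta u_o$. Each route $j,i,k,o$ has length at most $R_j+2R_k\le3R_j$. The first legs are already paid for in $\Phi(S)$, and the other legs cost at most $3\eta C^*$ in total.

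To handle $B$, run rounds $h=1,\dots,q$, where $q=\lceil\log_2(1/\eta)\rceil$. In round $h$, apply Lemma 7 to the unopened members of $B$ with
$$(a,b,\gamma)=(2^{1-h},\,2^{-h},\,2^{-h-2}).$$
A facility $i$ opened in a round serves its own rentals and the assignment from that round. Each contributes at most $u_i/2$.

Round $h$ has opening cost at most $(16+2^{h+1})F^*(B)$ and additional connection cost at most $24C^*$. By (4), all rounds together cost $O(\Phi(S))+O(q)C^*$.

Fix a client, and let $X_h$ be its LP mass on the members of $B$ still unopened after round $h$. Then $1\ge X_0\ge\dots\ge X_q$, and its unserved rentals in $B$ total at most $X_q$. If $X_q\le2^{-q}$, this loss is at most $\eta$. Otherwise, let $h\ge1$ be the first index with $X_h>2^{-h}$. In that round the client receives mass $2^{1-h}\ge X_{h-1}\ge X_q$, which replaces the loss.

Every client now has mass at least $1-2\eta$, and every load is at most $(1+2\eta)u_i$. Since $1+2\eta\le(1-2\eta)(1+\varepsilon)$, Lemma 6 gives (3).

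**Equal capacities.** For $j\in I$, let $o(j)$ be a nearest facility of $S_0$. The definition of $I$ gives
$$d(j,o(j))\le R_j,\qquad \sum_{j\in I}d(j,o(j))\le2C^*.$$
For each $o\in S_0$, list the rentals of the clients with $o(j)=o$ in nondecreasing order of radius. Cut the list into consecutive blocks of mass $\eta U$, splitting rentals where needed. The last block may be smaller. Assign the first block to $o$.

Each full block will select one of its rentals $(i,k)$. We open $i$ and assign the next block, if there is one, to it. A client $j$ in that next block has $R_j\ge R_k$, so the route $j,o,k,i$ has length at most $3R_j$. Charge the selection
$$f_i+\eta U\big(d(o,k)+d(k,i)\big).$$
These charges pay for the new facilities and for all travel of the rented mass except the legs from $j$ to $o(j)$. Those legs cost at most $2C^*$.

If each full block selects fractionally, in proportion to rental mass, the total charge is at most
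$$\sum_{i,k}t_{ik}\Big(\frac{f_i}{\eta U}+d(k,i)+d(o(k),k)\Big)\le\Phi(S)+2C^*.$$
Each facility is selected to extent at most $(U/2)/(\eta U)=1/(2\eta)$. Flow integrality gives integral selections of no greater charge that use each facility at most $\lceil1/(2\eta)\rceil\le1/\eta$ times.

New facilities therefore have load at most $U$, and facilities in $S$ have load at most $(1+\eta)U$. Every client has mass one, so Lemma 6 again gives (3). ∎

## 5 Conclusion

Unless P = NP, the optimal cost factor at radius factor three and overload $\varepsilon$ is $(1\pm o(1))/\varepsilon$. Equal capacities reduce it to $\Theta(\log(1/\varepsilon))$. For bounded spread, any constant radius factor above three also gives $O(\log(1/\varepsilon))$.

One case remains unresolved: arbitrary capacities, unbounded spread, and a fixed radius factor above three. There our size-independent bounds are $\Omega(\log(1/\varepsilon))$ and $(1+o(1))/\varepsilon$.
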